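# A Short Proof of the Optimal Regret for Admission Control in Erlang–B Queuing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an Erlang–B queue whose service rate is unknown and whose occupancy is seen only at arrivals. Singh, Shekhar and Subramanian identified the optimal constant in the logarithmic regret of admission control for this system. We give a short, self-contained proof of their lower bound and of the matching guarantees for their sequential-test policy, with the same hypotheses and constants. Both directions follow from one identity: under any policy, the expected log-likelihood ratio is a fixed multiple of the expected number of departures. The proof uses no stationary distribution, mixing estimate or expected stopping time. It also bounds the second-order term by $O(\log\log n)$, and yields an anytime policy with the optimal constant when rejecting is optimal and bounded regret otherwise.

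## 1 INTRODUCTION

The Erlang–B queue is the basic model of a service facility with no waiting room. Jobs arrive in a Poisson stream of rate $\lambda$ at $k$ identical exponential servers of rate $\mu$. In the control problem of Adler et al. [2022], an accepted job earns $R$ and costs $c$ per unit of service time. A dispatcher who knows $\mu$ compares it with $\mu^*:=c/R$. It accepts whenever there is room if $\mu>\mu^*$, and never accepts if $\mu<\mu^*$. A learning dispatcher knows neither rate, and sees only the arrival times and the occupancy at those times.

Singh et al. [2026], henceforth SSS, determined the cost of learning over $n$ arrivals. Their main theorem states that for $\mu<\mu^*$ every uniformly efficient policy has regret at least $(C^*-o(1))\log n$, with an explicit $C^*$. They also show that a mixture likelihood-ratio test attains this constant, with bounded regret for $\mu\ge\mu^*$.

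Our proofs measure information per departure. Between two arrivals, the expected information gained and the expected number of departures are both proportional to the number of busy servers. Their ratio therefore depends on neither the state nor the policy. Moreover, departures and admissions differ by at most $k$.

**Contributions:** We reprove Theorems 2.2, 3.2 and 3.4 of SSS, keeping their theorem numbers and using none of their lemmas.

- In Section 2, the departure identity and Jensen's inequality give the lower bound. They replace the job-by-job count of overlapping arrivals and its series evaluation (Lemmas C.1 and 2.3 of SSS), the Bretagnolle–Huber inequality, and the monotonicity calculation (their Lemma 2.4).
- In Section 3, the same identity and two pathwise inequalities give the upper bound. This is the largest saving. It removes their Lemmas 3.6, 3.7 and E.1–E.5, which involve a Taylor estimate, a Doob decomposition, Bernstein's inequality, optional stopping, mixing and the Erlang formula.
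- In Section 4, we obtain an anytime policy without restarts. Its regret for $\mu>\mu^*$ is $O(1)$, where the doubling scheme of SSS has an $O(\log\log n)$ bound.

**Related Work:** Adler et al. [2022] derived the likelihood used below and conjectured a logarithmic lower bound. The constant $C^*$, the mixture statistic and the fixed-horizon policy are due to SSS, whose proofs are the only earlier ones we know. Section 3.1 is their argument, condensed and included for completeness.

Change-of-measure lower bounds go back to Lai and Robbins [1985]. Kaufmann et al. [2016] and Garivier et al. [2019] gave short proofs for bandits, and from the latter we borrow the idea of testing with a function of the action count in place of an event. Their function, the fraction of pulls, does not work directly here, because blocking keeps the accepted fraction away from one. Our Jensen step is the easy half of the variational formula of Donsker and Varadhan [1975].

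The departure identity is in the spirit of Wald's identity. For general Markov chains, such identities involve a stationary law and a Poisson equation; see Sethi et al. [2026]. Lemma 3.5 adapts the shrinking argument that Blum and Kalai [1999] gave for the universal portfolio of Cover [1991]. Three other devices are standard: looking at the last time an action is taken, thresholds of order $t\log^2t$ [Lattimore and Szepesvári, 2020, Chapter 8], and bounding a maximum by a sum of exponentials [Boucheron et al., 2013, Section 2.5].

### 1.1 PROBLEM FORMULATION

Arrivals are indexed by $t=0,1,\dots$, and *interval* $t$ is the period between arrivals $t-1$ and $t$. Our notation is as follows.

1. $T_t$ is the length of interval $t$, and $S_t$ is the service time of job $t$.
2. $N_t$ is the occupancy just before arrival $t$, with $N_0=0$.
3. $A_t\in\{0,1\}$ indicates acceptance of job $t$, with $A_t=0$ if $N_t=k$. We write $K_t:=\sum_{j<t}A_j$.
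4. $B_t:=N_{t-1}+A_{t-1}$ jobs are in service when interval $t$ begins, and $M_t:=B_t-N_t$ of them depart during it. Thus $\sum_{i=1}^tM_i=K_t-N_t$.
5. $\mathcal H_t:=(N_0,A_0,T_1,\dots,A_{t-1},T_t,N_t)$ is the history, and $\mathcal F_t:=\sigma(\mathcal H_t,A_t)$. A policy draws $A_t$ from a distribution determined by $\mathcal H_t$.
6. With $d(\cdot\|\cdot)$ the Bernoulli Kullback–Leibler divergence and $T\sim\mathrm{Exp}(\lambda)$,
$$D^\lambda(\mu\|\nu):=\mathbb E\big[d(e^{-\mu T}\|e^{-\nu T})\big],\qquad I(\mu,\nu):=\Big(1+\frac\lambda\mu\Big)D^\lambda(\mu\|\nu).$$
Both are positive when $\mu\ne\nu$.

**Definition 1.1 (Expected regret).** Let $\pi^*$ reject every job if $\mu<\mu^*$, and accept whenever there is room otherwise. Run $\pi$ and $\pi^*$ on the same sequences $(T_t)$ and $(S_t)$, and write $A_t^*,K_t^*$ for the variables of $\pi^*$. The expected regret of $\pi$ is
$$\mathcal R_n(\pi;\mu):=\Delta(\mu)\,\mathbb E_\mu|K_n^*-K_n|,\qquad \Delta(\mu):=|R-c/\mu|.$$
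For $\mu<\mu^*$, this equals $\Delta(\mu)\,\mathbb E_\mu K_n$.

**Assumption 1.2 (Erlang–B queue).** Throughout, the variables $T_t\sim\mathrm{Exp}(\lambda)$, the variables $S_t\sim\mathrm{Exp}(\mu)$, and the policy's randomization are mutually independent.

We record two elementary facts. First, given $\mathcal F_{t-1}$, we have $T_t\sim\mathrm{Exp}(\lambda)$. Given also $T_t$, memorylessness yields
$$N_t\sim\mathrm{Bin}(B_t,e^{-\mu T_t}).\tag{1}$$
The arrival densities, action probabilities and binomial coefficients do not involve $\mu$. Up to these factors, the density of $\mathcal H_t$ is therefore
$$L_t(\mu):=\prod_{i=1}^te^{-\mu T_iN_i}\big(1-e^{-\mu T_i}\big)^{M_i}>0.\tag{2}$$

Second, $y\mapsto1-e^{-y}$ is increasing, concave and zero at the origin, so
$$\theta(1-e^{-y})\le1-e^{-\theta y}\le1-e^{-y}\qquad(0<\theta\le1,\ y>0).\tag{3}$$
Thus replacing $\nu$ by $\nu'$ changes $\log(1-e^{-\nu T})$ by at most $|\log(\nu/\nu')|$. It changes $\log e^{-\nu T}$ by $|\nu-\nu'|T$. Consequently, all log-likelihood ratios are integrable, and $I(\mu,\nu)$ is finite and continuous in $\nu$.

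## 2 REGRET LOWER BOUND FOR REJECT-OPTIMAL REGIME

**Definition 2.1 (Uniformly efficient policy).** A policy $\pi$ is uniformly efficient if $\mathcal R_n(\pi;\mu)=o(n^a)$ for all $\mu>0$ and $a>0$.

**Theorem 2.2 (Asymptotic lower bound).** *If $\pi$ is uniformly efficient and $\mu<\mu^*$, then*
$$\liminf_{n\to\infty}\frac{\mathcal R_n(\pi;\mu)}{\log n}\ \ge\ C^*:=\frac{\Delta(\mu)}{D^\lambda(\mu\|\mu^*)\,(1+\lambda/\mu)}.$$

**Proof Strategy:** Consider the amount by which $K_n$ falls short of a small multiple of $n$. This shortfall is typically of order $n$ under $\mu$, but its mean is subpolynomial under any $\nu>\mu^*$. Such a difference requires about $\log n$ units of information. By Lemma 2.3 below, an admission supplies at most $I(\mu,\nu)$ units on average.

*Proof of Theorem 2.2.* Fix $\nu>\mu^*$, and set
$$q:=\frac{\nu}{\lambda+\nu},\qquad m:=\frac{qn}2,\qquad f:=1+(m-K_n)_+.$$

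*Step 1: the shortfall under $\nu$.* Given its own past, $\pi^*$ accepts the next job with probability at least $q$. Indeed, a fixed server is either idle already, or becomes idle before the next arrival with probability $q$. So $e^{-A_t^*}$ has conditional mean at most $1-q/2$, and $\mathbb E_\nu e^{-K_n^*}\le(1-q/2)^n\le e^{-m}$. Since $y_+\le e^y$,
$$\mathbb E_\nu f\le1+\mathbb E_\nu e^{m-K_n^*}+\mathbb E_\nu|K_n^*-K_n|\le2+\frac{\mathcal R_n(\pi;\nu)}{\Delta(\nu)}.\tag{4}$$

*Step 2: change of measure.* As $f$ is a function of $\mathcal H_n$, Jensen's inequality and Lemma 2.3 give
$$\log\mathbb E_\nu f=\log\mathbb E_\mu\Big[f\,\frac{L_n(\nu)}{L_n(\mu)}\Big]\ge\mathbb E_\mu\log f-I(\mu,\nu)\,\mathbb E_\mu K_n.$$
We also have $\log f\ge(1-K_n/m)\log(1+m)$, by concavity if $K_n\le m$ and trivially otherwise. Combining these with (4),
$$I(\mu,\nu)\,\mathbb E_\mu K_n\ge\Big(1-\frac{\mathbb E_\mu K_n}{m}\Big)\log(1+m)-\log\Big(2+\frac{\mathcal R_n(\pi;\nu)}{\Delta(\nu)}\Big).\tag{5}$$
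By uniform efficiency, $\mathbb E_\mu K_n=o(n)$ and the last logarithm is $o(\log n)$. Hence $\liminf_n\mathbb E_\mu K_n/\log n\ge1/I(\mu,\nu)$. Multiply by $\Delta(\mu)$ and let $\nu\downarrow\mu^*$. ∎

### SUPPORTING TECHNICAL LEMMA

**Lemma 2.3 (Information per departure).** *For every policy and all $\mu,\nu>0$,*
$$\mathbb E_\mu\log\frac{L_n(\mu)}{L_n(\nu)}=I(\mu,\nu)\;\mathbb E_\mu[K_n-N_n].$$

*Proof.* Condition on $\mathcal F_{t-1}$. By (1) and (2), the $t$-th increment of the log-likelihood ratio has mean $B_tD^\lambda(\mu\|\nu)$. The number of departures $M_t$ has mean $B_t\,\mathbb E[1-e^{-\mu T_t}]=B_t\,\mu/(\lambda+\mu)$. The first mean is $I(\mu,\nu)$ times the second. Take expectations and sum over $1\le t\le n$. ∎

**Remark 2.4.** Inequality (5) holds for every policy at every $n$, so the theorem also covers policies that are told the horizon. Step 1 accounts for the jobs that $\pi^*$ loses to blocking. The corresponding display (3) of SSS passes over this point by counting $n$ admissions for $\pi^*$.

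## 3 FIXED HORIZON ACHIEVABILITY

The policy of SSS measures evidence against the hypothesis $\mu\ge\mu^*$ by
$$W_t:=\frac1{\mu^*}\int_0^{\mu^*}\frac{L_t(\nu)}{L_t(\mu^*)}\,d\nu,\qquad W_0=1.$$

**Definition 3.1 (Fixed horizon policy $\pi^{\rm test}$).** For horizon $n$, put $\tau:=\inf\{t\ge1:W_t\ge n\}$ and $A_t:=\mathbf 1\{t<\tau,\ N_t<k\}$.

### 3.1 CASE 1: OPTIMAL DECISION IS TO ACCEPT

**Theorem 3.2 (Accept-optimal regime).** *If $\mu\ge\mu^*$, then $\mathcal R_n(\pi^{\rm test};\mu)\le\Delta(\mu)$.*

**Proof Strategy:** Regret arises only from a false alarm. We bound its probability by Ville's inequality [Ville, 1939]: a nonnegative supermartingale started at $1$ ever reaches a level $b>0$ with probability at most $1/b$.

**Lemma 3.3.** *If $\mu\ge\mu^*$, then $(W_t)$ is a nonnegative $(\mathcal F_t)$-supermartingale under every policy.*

*Proof.* Fix $\nu<\mu^*$, and write $u=e^{-\nu T_t}$, $v=e^{-\mu^*T_t}$ and $w=e^{-\mu T_t}$, so that $u\ge v\ge w$. By (1), given $\mathcal F_{t-1}$ and $T_t$, the $t$-th factor of $L_t(\nu)/L_t(\mu^*)$ has mean
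$$\Big(w\,\frac uv+(1-w)\,\frac{1-u}{1-v}\Big)^{B_t}.$$
The base is nondecreasing in $w$ and equals $1$ at $w=v$, so this mean is at most $1$. Integrate over $\nu$ using Tonelli's theorem. ∎

*Proof of Theorem 3.2.* If $\tau=\infty$, then $K_n=K_n^*$. In all cases $|K_n^*-K_n|\le n$. Lemma 3.3 and Ville's inequality give $\mathbb P_\mu(\tau<\infty)\le1/n$, so $\mathbb E_\mu|K_n^*-K_n|\le1$. ∎

### 3.2 CASE 2: OPTIMAL DECISION IS TO REJECT

**Theorem 3.4 (Reject-optimal regime).** *If $\mu<\mu^*$, then*
$$\mathcal R_n(\pi^{\rm test};\mu)\le C^*\log n+O(\log\log n).$$

Implied constants depend only on $k,\lambda,\mu,R,c$. In this subsection, fix $\mu<\mu^*$ and write
$$r:=\frac{\mu^*}{\mu}>1,\qquad I:=I(\mu,\mu^*),\qquad \ell_t:=\log\frac{L_t(\mu)}{L_t(\mu^*)}.$$

**Proof Strategy:** By Lemma 2.3, it suffices to bound $\mathbb E_\mu\ell_n$ at the deterministic time $n$. At the last admission the mixture is at most the threshold, and this bounds $\ell$ at that moment. Afterwards, only the at most $k$ remaining jobs can increase $\ell$.

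**Supporting Technical Lemmas**

**Lemma 3.5 (Mixture comparison).** *On every history, $e^{\ell_t}\le r(1+K_t)W_t$.*

*Proof.* Replace $\mu$ by $\theta\mu$ in (2), where $0<\theta\le1$. The factors $e^{-\mu T_iN_i}$ do not decrease. By (3), each departure factor $1-e^{-\mu T_i}$ is multiplied by at least $\theta$. There are at most $K_t$ departures, so $L_t(\theta\mu)\ge\theta^{K_t}L_t(\mu)$. Restricting the mixture to $(0,\mu)$ gives
$$W_t\ge\frac1r\int_0^1\frac{L_t(\theta\mu)}{L_t(\mu^*)}\,d\theta\ge\frac{e^{\ell_t}}r\int_0^1\theta^{K_t}\,d\theta=\frac{e^{\ell_t}}{r(1+K_t)}.\qquad∎$$

**Lemma 3.6 (Admissions below a threshold).** *Let $b\ge1$. Suppose a policy accepts job $0$, and accepts a job $t<n$ only if $W_t\le b$. Then $x:=\mathbb E_\mu K_n$ satisfies*
$$I\,(x-k)\le\log(rb)+2kr\log(2x).\tag{6}$$
*Consequently, $x\le(\log b)/I+O(\log\log b)$ as $b\to\infty$, uniformly in $n$ and the policy.*

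*Proof.* Put $Z:=\sum_{j<n}A_je^{\mu S_j/2}$. Then $Z\ge K_n\ge1$, and every accepted job $j<n$ has $S_j\le(2/\mu)\log Z$. Since $A_j$ is independent of $S_j$ and $\mathbb E_\mu e^{\mu S_j/2}=2$, we have $\mathbb E_\mu Z=2x$.

Fix a sample path, and let $s$ be the last accepted job among $0,\dots,n-1$. Then $W_s\le b$ and $1+K_s=K_n\le Z$, so Lemma 3.5 gives
$$\ell_s\le\log(rb)+\log Z.$$

Departures contribute nonpositively to $\ell$, because $\mu<\mu^*$. Hence (2) gives $\ell_t-\ell_{t-1}\le(\mu^*-\mu)N_tT_t$. For $s<t\le n$, each job counted in $N_t$ is in service throughout interval $t$, and is one of the at most $k$ jobs present just after arrival $s$. So $\sum_{t=s+1}^nN_tT_t$ is at most the total service time of those jobs, and
$$\ell_n-\ell_s\le(\mu^*-\mu)\,k\,\frac2\mu\log Z=2k(r-1)\log Z.$$

Adding the two displays eliminates the random index $s$:
$$\ell_n\le\log(rb)+2kr\log Z.$$
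Now take expectations. Lemma 2.3 gives $\mathbb E_\mu\ell_n\ge I(x-k)$, and Jensen's inequality gives $\mathbb E_\mu\log Z\le\log(2x)$. This proves (6).

Finally, $2kr\log(2x)\le Ix/2+O(1)$, so (6) implies $x=O(\log b)$. Substituting this into the right side of (6) proves the last claim. ∎

*Proof of Theorem 3.4.* The policy $\pi^{\rm test}$ satisfies the hypotheses of Lemma 3.6 with $b=n$. Multiply the resulting bound by $\Delta(\mu)$. ∎

## 4 ANYTIME ACHIEVABILITY

Lemma 3.6 allows a policy to resume accepting after a rejection. We can therefore remove the dependence on the horizon by letting the threshold grow. This section is an extension, and the preceding proofs do not rely on it.

**Definition 4.1 (Horizon-free policy $\pi^{\rm any}$).** Put $b_t:=(t+3)\log^2(t+3)$ and $A_t:=\mathbf 1\{W_t\le b_t,\ N_t<k\}$.

**Proposition 4.2.** *With $p:=\prod_{j=1}^{2k}\frac{j\mu}{\lambda+j\mu}$,*
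$$\mathcal R_n(\pi^{\rm any};\mu)\le\begin{cases}2\Delta(\mu)/p,&\mu\ge\mu^*,\\[2pt] C^*\log n+O(\log\log n),&\mu<\mu^*.\end{cases}$$
*In particular, $\pi^{\rm any}$ is uniformly efficient and attains equality in Theorem 2.2 for every $\mu<\mu^*$.*

*Proof.* For $\mu<\mu^*$, apply Lemma 3.6 with $b=b_n$, noting that $\log b_n=\log n+O(\log\log n)$.

Now let $\mu\ge\mu^*$. By Lemma 3.3 and Markov's inequality, $\mathbb P_\mu(W_t>b_t)\le1/b_t$. Let $E_t$ be the event that the systems run by $\pi^{\rm any}$ and $\pi^*$ hold different sets of jobs just after the decision at arrival $t$. Then $E_0$ is empty, and $A_t\ne A_t^*$ implies $E_t$.

The two sets agree just before arrival $t$ if $E_{t-1}$ fails. They also agree if both systems empty during interval $t$. Together the systems hold at most $2k$ jobs. Given the joint past of both systems, the residual service times of these jobs are independent $\mathrm{Exp}(\mu)$ variables. So both systems empty with conditional probability at least $p$.

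If the sets agree just before arrival $t$ and $W_t\le b_t$, the two policies act alike and $E_t$ fails. Therefore
$$\mathbb P_\mu(E_t)\le(1-p)\,\mathbb P_\mu(E_{t-1})+1/b_t.$$
Summing over $1\le t<n$ and rearranging,
$$\mathbb E_\mu|K_n^*-K_n|\le\sum_{t<n}\mathbb P_\mu(E_t)\le\frac1p\sum_{t\ge0}\frac1{b_t}\le\frac1p\int_2^\infty\frac{dy}{y\log^2y}<\frac2p.\qquad∎$$

## 5 CONCLUSION AND FUTURE WORK

The constant $C^*$ has a direct interpretation. Ruling out $\mu>\mu^*$ requires about $\log n$ units of information. Each departure supplies $I(\mu,\mu^*)$ units on average, and each admission costs $\Delta(\mu)$. Lemma 2.3 makes this accounting exact, which is why it serves both bounds.

We have treated the exact mixture statistic, and have not revisited the doubling policy or the randomized-grid implementation of SSS. Two natural next questions are the exact second-order term of the optimal regret, and the case of heterogeneous servers, where the information per departure depends on which servers are busy.
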